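# A WEYL LAW FOR THE ATTAINABLE SETS OF STRONGLY NONLINEAR EVOLUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the attainable set of a coercive parabolic Dirichlet problem of order $2m$, with a pseudomonotone operator of growth $p>2$ and a continuous nonmonotone perturbation of lower order. Near the final time, the operator is assumed to be asymptotic to a homogeneous, uniformly monotone potential operator with a continuous scalar coefficient. The controls act on an open subset whose relative boundary is null, and they fill a ball of $L^r(0,T;L^2)$ with $p/(p-1)\le r<2$. We prove an asymptotic formula of Weyl type for the $\varepsilon$-entropy of the attainable set. Its leading term does not depend on the initial state or on the perturbation. For $r>2$ the formula can fail.

**Keywords.** Attainable set, Metric entropy, Weyl law, Pseudomonotone operator, Nonmonotone perturbation.

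## 1. Introduction

Optimal control of evolution equations with nonmonotone nonlinearities was studied by Papageorgiou ([2]) and by Zhang and Xiang ([1]). The latter work in a chain
$$X\hookrightarrow Y\hookrightarrow H\hookrightarrow Y^*\hookrightarrow X^*,$$
with a pseudomonotone operator of growth $p$, a perturbation that is merely continuous from $Y$ into $X^*$, and controls bounded in $L^q$ in time, where $q=p/(p-1)$. Their terminal cost and terminal constraint are posed on the set $K(T)$ of final states of all admissible trajectories. We ask how large this set is. We measure it by its $\varepsilon$-entropy $\mathcal H(K(T),\varepsilon)$ ([3]), the amount of information needed to specify a final state within $\varepsilon$.

For nonlinear equations, the known results on such questions concern the order of the entropy. De Lellis and Golse ([5]) and Ancona, Glass and Nguyen ([6]) treated scalar conservation laws. Efendiev and Ôtani ([7]) obtained polynomial upper and lower bounds for attractors of $p$-Laplace equations, and the recent paper [8] gives entropy bounds for attractors without uniqueness. Asymptotic equalities are known for ellipsoids in Hilbert space, where they come from eigenvalue asymptotics; see Allard and Bölcskei ([9]). We know of no such equality for the attainable set of a quasilinear parabolic system.

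In this paper we consider equations of order $2m$ on a bounded open set $G\subset\mathbb R^n$, with $p>2$. The controls act on $G_0\subset G$ and have norm at most $M$ in $L^r(0,T;L^2)$, where $q\le r<2$. Under the hypotheses of Section 3, the main one being that the operator has a homogeneous potential principal part with coefficient $\kappa$, we prove that
$$\mathcal H(K(T),\varepsilon)\sim c_*\,M^{\frac{nr'}{mp}}\Big(\int_{G_0}\kappa^{-\frac{n}{mp\mu}}\,dz\Big)^{\mu}\,\varepsilon^{-\frac{n(r'+p-2)}{mp}},\qquad \mu=1+\frac{n(p-2)}{2mp}.$$
Here $r'=r/(r-1)$. The constant $c_*\in(0,\infty)$ is defined by a model problem on the unit cube, and we do not compute it. Neither uniqueness of trajectories nor regularity of $\partial G$ is required. An example shows that the formula can fail for every $r>2$. The case $r=2$ is not treated.

The outline of the proof is Weyl's subdivision into cubes. Subdivision has also been used for entropy per unit volume by Collet and Eckmann ([10]), and for a nonlinear spectrum by Liokumovich, Marques and Neves ([11]). Our difficulty is that a trajectory, restricted to a cube, is not a trajectory of the model problem on that cube. We show that its fine structure can nevertheless be reproduced there with almost the same control norm (Theorem 1). For this we use a feedback whose gain grows like $1/(T-t)$, as in prescribed-time stabilization ([13]). The resulting errors are summable over the scales, and we conclude in the manner of de Bruijn and Erdős ([12]).

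## 2. Preliminaries

Let $I=[0,T]$, let $G\subset\mathbb R^n$ be bounded and open, and let $m\ge1$, $p>2$, $1/p+1/q=1$. We take
$$X=W_0^{m,p}(G),\qquad Y=W_0^{m-1,p}(G),\qquad H=L^2(G).$$
Functions are extended by zero to $\mathbb R^n$, and $D^mx$ is the vector of derivatives of order $m$. We write $\|x\|=\|D^mx\|_{L^p}$, $|x|$ for the $L^2$ norm, and $\|\cdot\|_*$ for the norm of $X^*$. Solutions are sought in
$$W_{pq}=\{x\in L^p(I,X):\dot x\in L^q(I,X^*)\}\subset C(I,H).$$
For a set $S\subset\mathbb R^n$, $|S|$ is its measure and $1_S$ its indicator. Cubes are open, with edges parallel to the axes.

Fix $r\in[q,2)$, write $\|u\|_r$ for the norm of a control in $L^r$ with values in $L^2$, and put
$$\beta=\frac1{r'}<\frac12,\qquad \gamma=\frac{n(r'+p-2)}{mp},\qquad \vartheta=\frac{r'}{r'+p-2},\qquad \mu=1+\frac{\gamma(1-\vartheta)}2 .\tag{2.1}$$
This is the same $\mu$ as in the introduction. By $\mathcal H(K,\varepsilon)$ we denote the logarithm of the least number of closed balls of $L^2$, with radius $\varepsilon$ and arbitrary centres, that cover $K$.

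We use two classical facts on a fixed cube $Q$. By the theorem of Birman and Solomyak ([4]), the ball $\{\|v\|\le R\}$ of $W_0^{m,p}(Q)$ is covered by at most
$$\exp\big(C(R/\varepsilon)^{n/m}\big)\tag{2.2}$$
balls of radius $\varepsilon$ in $L^p(Q)$. By the Gagliardo–Nirenberg inequality,
$$\|D^jv\|_{L^p}\le C\|v\|^{\theta_j}|v|^{1-\theta_j},\qquad 0\le j<m,\quad\text{with }\theta_j<1.\tag{2.3}$$

Finally, let $\Psi$ be a $C^1$ function of $\xi=D^mx$, positively homogeneous of degree $p$, whose gradient $a=\nabla\Psi$ satisfies
$$(a(\xi)-a(\eta))\cdot(\xi-\eta)\ge c|\xi-\eta|^p,\qquad |a(\xi)-a(\eta)|\le C(|\xi|+|\eta|)^{p-2}|\xi-\eta|.\tag{2.4}$$
The basic example is $\Psi(\xi)=|\xi|^p/p$. For a measurable $\kappa$ lying between two positive constants, define
$$\langle A_\kappa x,v\rangle=\int\kappa\,a(D^mx)\cdot D^mv\,dz .$$
The equation $\dot x+A_\kappa x=0$ is the gradient flow in $H$ of $\int\kappa\Psi(D^mx)\,dz$. This functional is comparable to $\|x\|^p$ and does not increase along the flow ([15], Chapter III).

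## 3. Comparison of Attainable Sets

We consider the control system
$$\begin{cases}\dot x(t)+A(t,x(t))=f(t,x(t))+u(t),&\text{a.e. on }I,\\ x(0)=x_0\in H,\qquad u\in\mathcal U_{ad},\end{cases}\tag{3.1}$$
under the following hypotheses.

**Hypothesis (A).** $A:I\times X\to X^*$ satisfies:

- (a) $t\to A(t,x)$ is measurable;
- (b) $x\to A(t,x)$ is pseudomonotone;
- (c) $\|A(t,x)\|_*\le a_1(t)+b_1\|x\|^{p-1}$, with $a_1\in L^q(I)$;
- (d) there is a positive $\kappa\in C(\overline G)$ such that, for each $\omega>0$, there are $C_\omega$ and $T_\omega<T$ with
$$\|A(t,x)-A_\kappa x\|_*\le\omega\|x\|^{p-1}+C_\omega(1+|x|^{p-1}),\qquad x\in X,\ \ T_\omega<t<T.$$

**Hypothesis (F).** $f:I\times Y\to X^*$ satisfies:

- (a) $f$ is measurable in $t$ and continuous in $x$;
- (b) $\|f(t,x)\|_*\le b_2(1+\|x\|_Y^{p-1})$.

**Hypothesis (C).** $\langle A(t,x)-f(t,x),x\rangle\ge c\|x\|^p-d|x|^2-\phi(t)$ on $I\times X$, with $c>0$ and $\phi\in L^1(I)$.

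**Hypothesis (U).** $G_0\subset G$ is open and nonempty, $|G\cap\partial G_0|=0$, $M>0$, and
$$\mathcal U_{ad}=\{u\in L^r(I,H):\ u=0\text{ outside }G_0,\ \|u\|_r\le M\}.$$

In comparison with [1], we have added (A)(d) and made the bound on $f$ uniform in time. On the other hand, (C) is weaker than the monotonicity and sign conditions used there.

The operator $A-f$ is bounded, pseudomonotone and coercive. Hence the equation has a solution in $W_{pq}$ for every initial time, every initial value in $H$ and every right-hand side in $L^q(I,X^*)$ ([14], Chapter 8; compare Theorem 1 of [1]). This remains true if a bounded nonnegative multiplication operator is added to $A$. We let $K(T)$ be the set of values $x(T)$ of all solutions of (3.1).

We shall compare (3.1) with simpler systems.

**Definition.** Let $\Omega$ be bounded and open, and let $\kappa$ be measurable and lie between two positive constants. The *reduced system* $(\Omega,\kappa)$ is the equation $\dot x+A_\kappa x=u$ in $W_0^{m,p}(\Omega)$ on $(-\infty,T]$, where $x$ and $u$ vanish for all sufficiently negative $t$. Its set of final states under the constraint $\|u\|_r\le M$ is denoted by $K(\Omega,\kappa,M)$. We put $K(\Omega)=K(\Omega,1,1)$.

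Below, a *system* is either (3.1) or a reduced system. Constants $C,c$ may depend on $n,m,p,r,\Psi,T$, on the data of (3.1), on an upper bound for $M$, on the bounds for the coefficients, and on a cube containing all the domains involved. They do not depend on the trajectory or on the shape of the domain of a reduced system.

Every admissible trajectory of a system satisfies
$$\max_I|x|^2+\int_I\|x\|^p\,dt\le C.\tag{3.2}$$
For (3.1) this follows from (C) and Gronwall's lemma. For a reduced system we have $\frac d{dt}|x|\le|u|-c|x|^{p-1}$, which is at most $C|u|^r$ when $|x|\ge1$. Thus $|x|\le C$, and the energy identity gives (3.2).

By (A)(d), (F)(b) and (2.3), either kind of system can be written, for each $\omega>0$ and $t$ near $T$, as
$$\dot x+A_\kappa x=g+u,\qquad\|g\|_*\le\omega\|x\|^{p-1}+C_\omega(1+|x|^{p-1}).\tag{3.3}$$
For a reduced system, $g=0$.

The first lemma is proved by an iteration of Campanato type. It depends on the condition $r<2$.

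**Lemma 1.** Every admissible trajectory of a system satisfies
$$\int_I(T-t)^{-2\beta}\|x(t)\|^p\,dt\le C.$$

**Proof.** Put $E(s)=\int_{T-s}^T\|x\|^pdt$ and $U(s)=\int_{T-s}^T|u|\,dt$. Choose $t_1\in(T-s,T-s/2)$ with $\|x(t_1)\|^p\le2E(s)/s$. Let $\bar x$ solve $\dot{\bar x}+A_\kappa\bar x=0$ with $\bar x(t_1)=x(t_1)$. Then
$$\|\bar x(t)\|^p\le CE(s)/s,\qquad t_1\le t\le T.\tag{3.4}$$
Testing the difference of the two equations with $x-\bar x$, and using (2.4) and (3.3), we obtain for small $s$
$$\max_{[t_1,T]}|x-\bar x|^2+\int_{t_1}^T\|x-\bar x\|^pdt\le C\omega E(s)+C_\omega s+CU(s)^2.\tag{3.5}$$
Hence, for $\theta\le1/2$,
$$E(\theta s)\le C(\theta+\omega)E(s)+C_\omega s+CU(s)^2 .$$
Since $2\beta<1$, we can fix $\omega=\theta$ so small that $F(s)=s^{-2\beta}E(s)$ satisfies
$$F(\theta s)\le\tfrac12F(s)+Cs^{1-2\beta}+Cs^{-2\beta}U(s)^2,\qquad 0<s\le s_0.\tag{3.6}$$

Hölder's inequality gives $s^{-\beta}U(s)\le M$. Therefore Hardy's inequality gives
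$$\int_0^{s_0}s^{-2\beta}U(s)^2\,\frac{ds}s\le M^{2-r}\int_0^{s_0}\Big(\frac{U(s)}s\Big)^rds\le C.$$
Integrate (3.6) against $ds/s$ over $(s',s_0)$, absorb the first term on the right with the help of (3.2), and let $s'\to0$. This yields $\int_0^{s_0}F(s)\,ds/s\le C$. The lemma follows from Fubini's theorem and (3.2). ∎

**Lemma 2.** Let $K$ be the attainable set of a system, and let $S$ be a measurable subset of its domain. Then
$$\mathcal H(1_SK,\varepsilon)\le C|S|^{\mu-1}\varepsilon^{-\gamma},\qquad 0<\varepsilon\le c.$$

**Proof.** Use (3.4) and (3.5) with $s=\varepsilon^{r'}$. By Lemma 1, $E(s)\le Cs^{2\beta}=C\varepsilon^2$. Hence
$$|x(T)-\bar x(T)|\le C\varepsilon,\qquad\|\bar x(T)\|\le C\varepsilon^{(2-r')/p}=C\varepsilon^{1-m\gamma/n}.$$
Now apply (2.2) with radius $\varepsilon|S|^{1/p-1/2}$, use $|1_Sv|\le|S|^{1/2-1/p}\|v\|_{L^p}$, and rescale $\varepsilon$ by a constant. ∎

We come to the main step.

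**Theorem 1.** Consider two systems, with domains $G_1,G_2$ and coefficients $\kappa_1,\kappa_2$. Let $0<\omega\le c$, and let $\Omega\subset G_1\cap G_2$ be a finite union of disjoint cubes such that
$$|G_1\setminus\Omega|\le\omega,\qquad|\kappa_1-\kappa_2|\le\omega\ \text{ on }\Omega.$$
Put $\delta=(\log(1/\omega))^{-c_0}$, where $c_0=1/(2p(m+1))$.

Let $K_1$ be the attainable set of the first system. Let $K_2$ be the set of final states of the second system under all controls $\chi u+v$, where $u$ is admissible for the first system, $0\le\chi(t,z)\le1_\Omega(z)$, $v=0$ outside $\Omega$, and $\|v\|_r\le C\delta$. Then there is $\varepsilon_*>0$ such that
$$\mathcal H(K_1,(1+C\delta)\varepsilon)\le\mathcal H(K_2,\varepsilon)+C\delta\varepsilon^{-\gamma},\qquad0<\varepsilon\le\varepsilon_*.\tag{3.7}$$
The constants $c,C$ do not depend on $\omega$ or $\Omega$. If both systems are reduced and all the cubes have side at least $\omega$, one may take $\varepsilon_*=\omega^N$ with a fixed exponent $N$.

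**Proof.** By $\Gamma$ we denote constants that may depend on $\omega$ and $\Omega$, but not on $\varepsilon$ or on the trajectory. They arise only from derivatives of cut-off functions, from (2.3), from Young's inequality and from (3.3). Thus, in the situation of the last assertion, each $\Gamma$ is bounded by a fixed power of $1/\omega$.

Put $\tau=\varepsilon^{r'}$ and $\Lambda=\omega^{-1/2}$. Fix an uncontrolled trajectory $y^0$ of the second system; it is zero if that system is reduced. Take $\varepsilon$ so small that $\Lambda\tau<T$, that (3.3) holds on $(T-\Lambda\tau,T)$, and that
$$\Gamma(\Lambda\tau)^{1-2\beta}\le\omega,\qquad\int_{T-\Lambda\tau}^T(T-t)^{-2\beta}\|y^0\|^pdt\le\omega.\tag{3.8}$$
This is possible by Lemma 1. In the situation of the last assertion, $\varepsilon\le\omega^N$ suffices. Let $(x,u)$ be an admissible pair of the first system.

*Step 1. Choice of a time and a cut-off.* Lemma 1 and (3.8) provide $s\in[\tau,\Lambda\tau]$ such that, at $t_1=T-s$,
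$$s^{1-2\beta}\big(\|x(t_1)\|^p+\omega^{-1}\|y^0(t_1)\|^p\big)\le C/\log\Lambda.\tag{3.9}$$
Write $\lambda=\|x(t_1)\|+\|y^0(t_1)\|$.

Shrink the cubes of $\Omega$ about their centres by the factors $1-\omega$ and $1-\omega/2$, and call the resulting unions $\Omega_0$ and $\Omega_1$. Divide each shell between them into $\lceil1/\omega\rceil$ concentric layers of equal width. This gives $\lceil1/\omega\rceil$ smooth functions $\chi$ with $1_{\Omega_0}\le\chi\le1_{\Omega_1}$, whose sets $\{0<\chi<1\}$ are disjoint. By Lemma 1, one of them satisfies
$$\int_I(T-t)^{-2\beta}L(t)\,dt\le C\omega,\qquad L(t)=\int_{\{0<\chi<1\}}|D^mx(t)|^pdz.\tag{3.10}$$
Fix also a smooth $\psi$ with values in $[0,1]$, equal to $0$ on $\Omega_1$ and to $1$ outside $\Omega$. By (2.3), for $\varphi\in\{\chi,\psi\}$ and $|v|\le C/\omega$,
$$\|D^m(\varphi v)-\varphi D^mv\|_{L^p}\le\omega\|v\|+\Gamma.\tag{3.11}$$

*Step 2. The feedback.* On $[t_1,T]$ define
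$$w(t)=y^0(t_1)+\chi\,(x(t)-x(t_1)),\qquad\rho(t)=T-t+\tau\in[\tau,2s].$$
Let $y=y^0$ up to time $t_1$. After $t_1$, let $y$ be a solution of the second system with the control
$$\chi u+v,\qquad v=1_\Omega\,(w-y)/\rho .$$
Such a solution exists by the existence result quoted above.

We have $|w|\le C$, $\int vy\,dz\le|w|^2/(4\rho)$ and $\int_{t_1}^Tdt/\rho\le\log(1+\Lambda)$. Testing with $y$ therefore gives $|y|\le C/\omega$. Hence the remainders $g_1,g_2$ in (3.3) satisfy
$$\|g_1\|_*\le\omega\|x\|^{p-1}+\Gamma,\qquad\|g_2\|_*\le\omega\|y\|^{p-1}+\Gamma.$$
The error $e=y-w$ vanishes at $t_1$ and solves
$$\dot e+A_{\kappa_2}y+1_\Omega e/\rho=\chi A_{\kappa_1}x+g_2-\chi g_1.\tag{3.12}$$

*Step 3. Two energy inequalities.* By (3.11),
$$\|D^mw-\chi D^mx\|_{L^p}\le2\lambda+\omega\|x\|+\Gamma.$$
In particular, $\|y\|\le\|e\|+2\|x\|+2\lambda+\Gamma$. Put $Z=\kappa_1\chi a(D^mx)-\kappa_2a(D^mw)$. By homogeneity,
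$$Z=(\kappa_1-\kappa_2)\chi a(D^mx)+\kappa_2(\chi-\chi^{p-1})a(D^mx)+\kappa_2\big(a(\chi D^mx)-a(D^mw)\big).$$
Using (2.4), Hölder's inequality and $(p-2)q=p-q$, we find
$$\|Z\|_{L^q}^q\le CR+\Gamma,\qquad R=\|x\|^{p-q}\lambda^q+\lambda^p+\omega\|x\|^p+L.$$

Subtract $A_{\kappa_2}w$ from both sides of (3.12) and test with $e$. The right side is $\int Z\cdot D^me\,dz$, plus a commutator term of the form (3.11), plus the terms with $g_1,g_2$. All but the first are bounded by
$$C\omega(\|e\|^p+\|x\|^p+\lambda^p)+\Gamma.$$
Since $\omega$ is small, (2.4) and Young's inequality give
$$\frac12\frac d{dt}|e|^2+c\|e\|^p+\frac{|1_\Omega e|^2}\rho\le CR+\Gamma.\tag{3.13}$$
By Lemma 1, (3.8) and (3.9), it follows that
$$\int_{t_1}^T(\|e\|^p+\|x\|^p+\lambda^p)\,dt\le Cs^{2\beta}.$$

Next test (3.12) with $\psi e$. The terms containing $\chi$ disappear, and $D^me=D^my-D^my^0(t_1)$ on $\{\psi>0\}$. Since $a(\xi)\cdot(\xi-\eta)\ge-C|\eta|^p$, we obtain
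$$\frac12\frac d{dt}\int\psi e^2dz\le C\|y^0(t_1)\|^p+C\omega(\|e\|^p+\|x\|^p+\lambda^p)+\Gamma.$$
Integrating, and using (3.8) and (3.9), we get $\int_{G_2\setminus\Omega}e^2dz\le C\omega s^{2\beta}$. Hence (3.13) implies
$$\frac12\frac d{dt}|e|^2+\frac{|e|^2}\rho\le CR+\Gamma+\frac{C\omega s^{2\beta}}\rho.\tag{3.14}$$

*Step 4. The final error and the cost of the feedback.* Put
$$\sigma=\frac{1-2\beta}{2p},\qquad\zeta=\rho^{-2\beta}(s/\rho)^\sigma .$$
Then $\dot\zeta=(2\beta+\sigma)\zeta/\rho\le\zeta/\rho$ and $\zeta\le\Lambda\rho^{-2\beta}$. We multiply (3.14) by $\zeta$ and integrate over $(t_1,T)$.

Since $2\beta+\sigma p/q<1$, Hölder's inequality, Lemma 1 and (3.9) give
$$\int\zeta\|x\|^{p-q}\lambda^qdt\le C\Big(\lambda^p\int\rho^{-2\beta}(s/\rho)^{\sigma p/q}dt\Big)^{q/p}\le C(\log\Lambda)^{-q/p}.$$
Likewise $\int\zeta\lambda^pdt\le C/\log\Lambda$. By Lemma 1, (3.8) and (3.10), the remaining terms contribute at most $C\omega\Lambda=C\omega^{1/2}$. Consequently,
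$$\zeta(T)|e(T)|^2+\int_{t_1}^T\zeta|e|^2\,\frac{dt}\rho\le C\delta^2.$$
As $\zeta(T)\ge\varepsilon^{-2}$, we have $|e(T)|\le C\delta\varepsilon$. As $\beta r+1=r$, Hölder's inequality for the measure $dt/\rho$ gives
$$\|v\|_r^r\le\int_{t_1}^T(\zeta|e|^2)^{r/2}\Big(\frac\rho s\Big)^{\sigma r/2}\frac{dt}\rho\le C\delta^r.$$
Thus $y(T)\in K_2$.

*Step 5. Covering.* On $\Omega_0$ we have
$$x(T)=y(T)+\big(x(t_1)-y^0(t_1)\big)-e(T).$$
By (3.9), the middle term has Sobolev norm at most $C\delta^{2(m+1)}\varepsilon^{1-m\gamma/n}$. By (2.2), the set of all such functions has $\delta\varepsilon$-entropy at most $C\delta\varepsilon^{-\gamma}$.

The set $S=G_1\setminus\Omega_0$ does not depend on $x$, and $|S|\le C\omega$. Lemma 2 gives
$$\mathcal H(1_SK_1,\delta\varepsilon)\le C\omega^{\mu-1}(\delta\varepsilon)^{-\gamma}\le C\delta\varepsilon^{-\gamma}.$$
Combining these two coverings with an $\varepsilon$-covering of $K_2$, we obtain (3.7). ∎

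## 4. Asymptotics of the Entropy

We begin with reduced systems with coefficient $1$. It is convenient to normalize their entropy by
$$\mathcal E(\Omega,\varepsilon)=\mathcal H\big(K(\Omega),\,\varepsilon|\Omega|^{(1-\vartheta)/2}\big).$$

**Lemma 3.**

- (a) $K(\Omega,1,M)=M^\vartheta K(\Omega)$, and $\mathcal E(l\Omega,\varepsilon)=\mathcal E(\Omega,\varepsilon l^{-n/\gamma})$ for $l>0$.
- (b) If $\Omega$ is the union of disjoint nonempty open sets $\Omega_1,\dots,\Omega_J$, and $0<\delta\le1$, then
$$\mathcal E(\Omega,(1+\delta)\varepsilon)\le\sum_i\mathcal E(\Omega_i,\varepsilon)+J\log(2J/\delta).$$

**Proof.** If $x$ is a trajectory on $\Omega$, then
$$\Theta\, l^{-n/2}\,x\big(T-b(T-t),\,z/l\big),\qquad b=\Theta^{p-2}l^{-mp\mu},$$
is a trajectory on $l\Omega$. Distances between final states are multiplied by $\Theta$, and the norm of the control by $\Theta b^\beta$. The latter factor equals $M$ when $\Theta=M^\vartheta l^{n\mu/\gamma}$. This proves (a).

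In (b) the system decouples. Let $\|u\|_r\le1$. Since $r/2<1$, the reverse Minkowski inequality gives $\sum_i\|1_{\Omega_i}u\|_r^2\le1$. Round each term of this sum up to a positive multiple $b_i$ of $\delta/J$. Then $\sum b_i\le1+\delta$, and at most $(2J/\delta)^J$ vectors $(b_i)$ occur.

For each such vector, the $i$-th component of the final state lies in $b_i^{\vartheta/2}K(\Omega_i)$. This set is covered by $\exp\mathcal E(\Omega_i,\varepsilon)$ balls of radius $\varepsilon(|\Omega_i|^{1-\vartheta}b_i^\vartheta)^{1/2}$. Take products of these balls and use Hölder's inequality,
$$\sum_i|\Omega_i|^{1-\vartheta}b_i^\vartheta\le|\Omega|^{1-\vartheta}(1+\delta)^\vartheta.$$
This proves (b). ∎

**Lemma 4.** For the unit cube $Q$, the limit
$$c_*=\lim_{\varepsilon\to0}\varepsilon^\gamma\mathcal H(K(Q),\varepsilon)$$
exists, and $0<c_*<\infty$. It depends only on $n,m,p,r,\Psi$.

**Proof.** The set $K(Q)$ does not depend on $T$. By Lemma 2, $h(\varepsilon)=\varepsilon^\gamma\mathcal E(Q,\varepsilon)$ is bounded near $0$.

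Let $N$ be the exponent in Theorem 1, and fix $b>0$ with $2b\gamma/n<1/N$. Let $\varepsilon_0$ be small, let $\varepsilon_0^{1+2b}\le\varepsilon\le\varepsilon_0^{1+b}$, and put $\omega=\varepsilon^{1/N}$. Divide $Q$ into $k^n$ equal cubes, where $k\le1/\omega$. Apply Theorem 1 to the reduced systems on $Q$ and on the union of these cubes. Together with Lemma 3, it gives
$$\mathcal E(Q,\varepsilon)\le k^n\,\mathcal E\Big(Q,\frac{\varepsilon k^{n/\gamma}}{1+C\delta}\Big)+k^n\log\frac{2k^n}\delta+C\delta\varepsilon^{-\gamma}.$$

Take the least $k$ for which the argument on the right is at least $\varepsilon_0$. For small $\varepsilon_0$ we have $1/\delta\le k\le1/\omega$, and hence $k^n\le(1+C\delta)(\varepsilon_0/\varepsilon)^\gamma$. It follows that
$$h(\varepsilon)\le h(\varepsilon_0)+C\big(\log(1/\varepsilon_0)\big)^{-c_0}.\tag{4.1}$$

Now fix $\varepsilon_0$. Every sufficiently small $\varepsilon$ can be written as $\varepsilon_0^{B^j}$, with $B\in[1+b,1+2b]$ and $j\in\mathbb N$. Apply (4.1) along the sequence $\varepsilon_0^{B^i}$, $0\le i\le j$. The errors are dominated by a geometric series, so
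$$\limsup_{\varepsilon\to0}h(\varepsilon)\le h(\varepsilon_0)+C\big(\log(1/\varepsilon_0)\big)^{-c_0}.$$
Taking the lower limit as $\varepsilon_0\to0$ shows that $c_*$ exists.

To prove positivity, fix $\varphi\in C_c^\infty(Q)$ with $|\varphi|=1$, and consider the functions
$$\Phi(z)=\sum_{i\in\{0,\dots,k-1\}^n}\pm\,\varphi(kz-i).\tag{4.2}$$
They satisfy $|\Phi|=1$ and $\|\Phi\|=k^m\|\varphi\|$. By the Gilbert–Varshamov bound, there are at least $\exp(k^n/8)$ choices of signs that differ pairwise in at least $k^n/4$ places. The corresponding functions are at mutual distance at least $1$.

Put $\tau=(5\varepsilon)^{r'}$, and apply the control $u=\tau^{-1/r}\Phi$ on $(T-\tau,T)$. It has norm $1$. With $w(t)=\int_{T-\tau}^tu$, we have
$$\frac12\frac d{dt}|x-w|^2=-\langle A_1x,x-w\rangle\le C\|w\|^p.$$
Hence $|x(T)-5\varepsilon\Phi|^2\le C\varepsilon^{r'+p}k^{mp}$, which is at most $\varepsilon^2$ if $k=\lfloor c\varepsilon^{-\gamma/n}\rfloor$. The resulting final states are at mutual distance at least $3\varepsilon$. Thus $\mathcal H(K(Q),\varepsilon)\ge k^n/8$, and $c_*>0$. ∎

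**Lemma 5.** Let $\Omega$ be a finite union of disjoint cubes, and let $\kappa>0$ be constant on each of them. Then
$$\lim_{\varepsilon\to0}\varepsilon^\gamma\mathcal H(K(\Omega,\kappa,M),\varepsilon)=c_*M^{\vartheta\gamma}\Big(\int_\Omega\kappa^{-\frac n{mp\mu}}dz\Big)^\mu.$$

**Proof.** First let $\kappa=1$. By Lemma 3(a), the claim is that $\varepsilon^\gamma\mathcal E(\Omega,\varepsilon)\to c_*|\Omega|$. This holds for a single cube by Lemmas 3(a) and 4. For a finite union, Lemma 3(b) gives
$$\limsup_{\varepsilon\to0}\varepsilon^\gamma\mathcal E(\Omega,\varepsilon)\le c_*|\Omega|.\tag{4.3}$$

For the converse, fix a cube $Q\supset\overline\Omega$. Given $\omega$, choose a finite union $\Omega'\subset Q\setminus\overline\Omega$ of disjoint cubes with $|Q\setminus(\Omega\cup\Omega')|\le\omega$. Theorem 1, applied to $Q$ and $\Omega\cup\Omega'$, and Lemma 3 give, for small $\varepsilon$,
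$$\mathcal E(Q,(1+C\delta)\varepsilon)\le\mathcal E(\Omega,\varepsilon)+\mathcal E(\Omega',\varepsilon)+C\delta\varepsilon^{-\gamma}.$$
Using (4.3) for $\Omega'$, we deduce
$$\liminf_{\varepsilon\to0}\varepsilon^\gamma\mathcal E(\Omega,\varepsilon)\ge c_*|Q|-c_*|\Omega'|-C\delta\ge c_*|\Omega|-C\delta.$$
Letting $\omega\to0$ settles the case $\kappa=1$.

In general, on a cube where $\kappa=l^{mp\mu}$, substitute $x(z)=l^{-n/2}\hat x(z/l)$, and do the same for the control. This map is unitary in $L^2$ and leaves time unchanged. It replaces $\kappa$ by $1$ and multiplies the volume of the cube by $\kappa^{-n/(mp\mu)}$. After translating the new cubes so that they are disjoint, we are in the case already treated. ∎

We can now prove the Weyl law.

**Theorem 2.** Let $p>2$ and $q\le r<2$. If Hypotheses (A), (F), (C) and (U) hold, then for every $x_0\in H$ the attainable set of (3.1) satisfies
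$$\lim_{\varepsilon\to0}\ \varepsilon^{\frac{n(r'+p-2)}{mp}}\,\mathcal H(K(T),\varepsilon)=c_*\,M^{\frac{nr'}{mp}}\Big(\int_{G_0}\kappa(z)^{-\frac n{mp\mu}}\,dz\Big)^\mu,$$
where $\mu=1+n(p-2)/(2mp)$ and $c_*=c_*(n,m,p,r,\Psi)\in(0,\infty)$.

**Proof.** Denote the right side by $\ell$. Given a small $\omega$, choose finite unions of disjoint cubes $\Omega'\subset G_0$ and $\Omega''\subset G\setminus\overline{G_0}$ such that $|G\setminus(\Omega'\cup\Omega'')|\le\omega$ and $\kappa$ oscillates by at most $\omega$ on each cube. This is possible because $|G\cap\partial G_0|=0$. The set $\Omega''$ is omitted if $G\setminus\overline{G_0}$ is empty. On each cube, let $\bar\kappa$ be the value of $\kappa$ at its centre.

For the upper bound, apply Theorem 1 with (3.1) as the first system and $(\Omega'\cup\Omega'',\bar\kappa)$ as the second. Admissible controls vanish on $\Omega''$, so
$$K_2\subset K(\Omega',\bar\kappa,M+C\delta)\times K(\Omega'',\bar\kappa,C\delta).$$
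Cover the two factors with radii $(1-\delta^{\vartheta/2})\varepsilon$ and $\delta^{\vartheta/2}\varepsilon$. By Lemma 5, the second factor contributes at most $C\delta^{\vartheta\gamma/2}\varepsilon^{-\gamma}$ for small $\varepsilon$. Apply Lemma 5 to the first factor, let $\varepsilon\to0$, and then let $\omega\to0$. We obtain
$$\limsup_{\varepsilon\to0}\varepsilon^\gamma\mathcal H(K(T),\varepsilon)\le\ell.$$

For the lower bound, take $(\Omega',\bar\kappa)$ with control bound $M-C\delta$ as the first system, and (3.1) as the second. The controls defining $K_2$ then belong to $\mathcal U_{ad}$. Hence $K_2\subset K(T)$, and (3.7) gives
$$\mathcal H\big(K(\Omega',\bar\kappa,M-C\delta),(1+C\delta)\varepsilon\big)\le\mathcal H(K(T),\varepsilon)+C\delta\varepsilon^{-\gamma}.$$
By Lemma 5, the same two passages to the limit yield $\liminf_{\varepsilon\to0}\varepsilon^\gamma\mathcal H(K(T),\varepsilon)\ge\ell$. ∎

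## 5. Examples

**Example 1.** Consider the problem of order $2m$
$$\begin{cases}\displaystyle\partial_tx+(-1)^m\sum_{|\alpha|=m}D^\alpha\big(k(t,z)(k_0+|D^mx|^2)^{\frac{p-2}2}D^\alpha x\big)=\sum_{|\alpha|\le m}(-1)^{|\alpha|}D^\alpha f_\alpha(t,z,\eta(x))+u,\\[2mm] D^\alpha x=0\ \text{ on }I\times\partial G,\ \ |\alpha|\le m-1,\qquad x(0)=x_0,\end{cases}$$
where $\eta(x)=(D^\alpha x)_{|\alpha|<m}$. Let $k\in C(I\times\overline G)$ be positive, let $k_0\ge0$, and let the $f_\alpha$ be Carathéodory functions with $|f_\alpha|\le b(1+|\eta|^{p-1})$.

Hypotheses (A) and (F) hold with $\Psi(\xi)=|\xi|^p/p$ and $\kappa=k(T,\cdot)$. Hypothesis (C) holds under the sign condition $\langle f(t,x),x\rangle\le\phi(t)$ of [1]. It also holds, with no sign condition, if the $f_\alpha$ grow with an exponent smaller than $p-1$.

Under (U) with the time exponent $r=q$ of [1], Theorem 2 gives
$$\mathcal H(K(T),\varepsilon)\sim c_*M^{n/m}\Big(\int_{G_0}k(T,z)^{-\frac n{mp\mu}}dz\Big)^\mu\varepsilon^{-\frac{2n(p-1)}{mp}}.$$
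The right side does not involve $x_0$, $k_0$ or the $f_\alpha$. For instance, if $n=m=1$ and $p=4$, it equals
$$c_*M\Big(\int_{G_0}k(T,z)^{-1/5}dz\Big)^{5/4}\varepsilon^{-3/2}.$$

**Example 2.** We show that Theorem 2 does not extend to any $r>2$. Let $G$ be the unit cube, $T=1$, $x_0=0$ and $A=A_1$. For $0<\nu<1$, let $\mathcal C$ be the set of functions in the unit ball of $C^{m,\nu}(\mathbb R^n)$ that vanish outside $G$. This set is convex and compact in $X$, so the topologies of $H$ and $X$ agree on it. Hence the nearest point projection $\pi:H\to\mathcal C$ is continuous from $H$ into $X$. For $t>0$, put
$$f(t,x)=\pi(x/t)+A_1\big(t\,\pi(x/t)\big).$$
This map is continuous and bounded in $X^*$, so Hypotheses (A), (F) and (C) hold.

For each $v\in\mathcal C$, the function $x(t)=tv$ solves (3.1) with $u=0$. Thus $K(T)\supset\mathcal C$. The set $\mathcal C$ contains the functions $ck^{-m-\nu}\Phi$ with $\Phi$ as in (4.2), and therefore
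$$\mathcal H(K(T),\varepsilon)\ge c\,\varepsilon^{-n/(m+\nu)}\quad\text{for small }\varepsilon.$$

If $r>2$, the exponent $\gamma$ in (2.1) is smaller than $n/m$. For small $\nu$ we then have $\varepsilon^\gamma\mathcal H(K(T),\varepsilon)\to\infty$. If instead $q\le r<2$, Theorem 2 applies to this same system. In that range, its infinite-dimensional family of uncontrolled solutions has no effect on the leading term of the entropy.
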